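\documentclass[a4paper,12pt,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Mpsi}{\mathcal{M}_1^{(\psi_k)}}
\newcommand{\Opsi}{\mathcal{O}_{(\psi_k)}}
\newcommand{\Ow}{\mathcal{O}_{\mathrm{w}}}
\newcommand{\fin}{\hspace*{\fill}$\Diamond$}

\begin{document}

\title{A short proof of the Hampel-type theorem on domains of weak continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
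\maketitle

\begin{abstract}
Kr\"atschmer, Schied and Z\"ahle characterized the sets of distributions on which
the weak and the $(\psi_k)$-weak topologies agree, and they linked robustness of
plug-in estimators on these sets to $(\psi_k)$-weak continuity of the underlying
functional. We give short proofs of both theorems. Continuity at a point involves
only finitely many test functions, so a variance bound for sample means can
replace the uniform Glivenko--Cantelli theorem used in earlier proofs. We also
show that continuity at the points of one such set does not suffice for
robustness at small sample sizes, and we state what has to be added.
\end{abstract}

\noindent\textbf{Keywords:} qualitative robustness; Hampel's theorem;
$(\psi_k)$-weak topology; w-set; plug-in estimator

\section{Introduction and problem statement}\label{sec:intro}

In \cite{KSZ}, Kr\"atschmer, Schied and Z\"ahle studied estimators that are
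qualitatively robust on suitable sets of distributions, which they call w-sets,
although they need not be robust in the classical sense of Hampel \cite{Hampel}
and Cuevas \cite{Cuevas}. Their theory continues \cite{KSZ12,KSZ14,Z16} and rests
on two results: a characterization of w-sets \cite[Theorem~2.3]{KSZ} and a
Hampel-type theorem \cite[Theorem~2.6]{KSZ}. The purpose of this note is to derive
both directly from the definitions.

To describe the problem, we fix a Polish space $E$ and write $\cM_1$ for the set
of its Borel probability measures, $\Ow$ for the weak topology on $\cM_1$, and
$\nu(f):=\int f\,d\nu$. Let $\cM\subseteq\cM_1$ contain every empirical measure
$\widehat m_n(x_1,\dots,x_n):=\frac1n\sum_{i=1}^n\delta_{x_i}$, and let $T$ map
$\cM$ into a complete separable metric space $(\Sigma,d_\Sigma)$. The plug-in
estimator
\[
  \widehat T_n(x_1,\dots,x_n):=T\big(\widehat m_n(x_1,\dots,x_n)\big)
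\]
is assumed to be Borel measurable on $E^n$. We also view it as a random variable
on $E^\N$ under $\pr^\nu:=\nu^{\otimes\N}$, and we denote its law by
\[
  Q_n(\nu):=\nu^{\otimes n}\circ\widehat T_n^{\,-1},\qquad \nu\in\cM .
\]
Laws on $\Sigma$ are compared in the Prohorov metric
\[
  \pi(P,Q):=\inf\big\{\delta>0:\ P[A]\le Q[A^\delta]+\delta
  \text{ for all Borel sets }A\big\},
\]
where $A^\delta:=\{s\in\Sigma: d_\Sigma(s,A)\le\delta\}$.

\begin{definition}\label{def:robust}
Let $\mu\in M\subseteq\cM$. We call $(\widehat T_n)$ \emph{asymptotically
$M$-robust at $\mu$} if to each $\eps>0$ there correspond $n_0\in\N$ and a set
$U\in\Ow\cap M$ containing $\mu$ with
\[
  \pi\big(Q_n(\mu),Q_n(\nu)\big)\le\eps\qquad
  \text{for all }\nu\in U\text{ and }n\ge n_0 .
\]
We call it \emph{$M$-robust at $\mu$} if one can always take $n_0=1$, and
\emph{robust on $M$} if this is so at each $\mu\in M$.
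\end{definition}

The main task is to deduce asymptotic robustness from continuity of $T$. The
established method chooses a metric $d$ on $\cM$ and first proves a uniform
Glivenko--Cantelli property: $d(\widehat m_n,\nu)\to0$ in $\pr^\nu$-probability,
uniformly or locally uniformly in $\nu$; see \cite{Huber,Mizera,KSZ14,Z15,Z16}.
This is then converted into a bound on $\pi$, in \cite{Huber,Z15} by Strassen's
theorem. In \cite{KSZ} the first step combines a uniform Glivenko--Cantelli lemma
for the Prohorov metric \cite[Lemma~4]{Mizera} with the characterization of
w-sets, which is in turn obtained from compactness criteria for sets of measures.
The second step adapts the abstract criterion \cite[Theorem~2.1]{Z16}.

We use none of these results. If $T$ is continuous at $\mu$ and $B$ is an open
ball around $T(\mu)$, then the definition of the topology provides finitely many
test functions $f_1,\dots,f_r$ with
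\begin{equation}\label{eq:key}
  \one_{\{T(m)\notin B\}}\ \le\ \sum_{i=1}^r\big|m(f_i)-\mu(f_i)\big|
  \qquad\text{for all }m\in\cM .
\end{equation}
We insert $m=\widehat m_n$ and take expectations under $\pr^\nu$. What remains is
to estimate $r$ real sample means. The same $f_i$ serve for all $\nu$, because
$\widehat m_n$ is compared with the fixed measure $\mu$. This argument needs no
metric on $\cM$, and it uses nothing about w-sets beyond their definition.

Several ingredients are taken from earlier work. The closest precursor is
\cite[Section~3.2]{Z15}, where, for locally compact $E$, the uniform
Glivenko--Cantelli property of a metric built from countably many test functions
is reduced to a scalar law of large numbers. Basic neighborhoods and truncated
test functions are used in \cite[Lemma~3.4]{Z16} to compare the two topologies.
Truncation followed by a variance bound is the classical route to uniform laws of
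large numbers (cf.\ \cite{Chung}), and it is applied to the gauge functions in
\cite{KSZ}. For a fixed sample size and for the converse implication we write out
the known short arguments of \cite{Hampel,Cuevas,Z16,KSZ}. The simplification
lies in the use of \eqref{eq:key}, and in a proof of the characterization of
w-sets that needs no compactness criterion.

Section~\ref{sec:results} states the results. Section~\ref{sec:examples} gives
two examples concerning functionals that are continuous at some points only. The
first of them refutes one possible reading of \cite[Theorem~2.6(i)]{KSZ}; see
Remark~\ref{rem:reading}. The proofs are in Section~\ref{sec:proofs}.

\section{Characterization of w-sets and the Hampel-type theorem}
\label{sec:results}

Fix continuous functions $\psi_k:E\to[0,\infty)$, $k\in\N$, called gauge
functions, and put
\[
  \Mpsi:=\{\nu\in\cM_1:\ \nu(\psi_k)<\infty\text{ for all }k\in\N\}.
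\]
Let $\cC$ consist of the continuous $f:E\to\R$ that satisfy $|f|\le c(1+\psi_k)$
for some $c>0$ and $k\in\N$. The maps $\nu\mapsto\nu(f)$, $f\in\cC$, generate the
\emph{$(\psi_k)$-weak topology} $\Opsi$ on $\Mpsi$. A set $M\subseteq\Mpsi$ is a
\emph{w-set} if $\Opsi\cap M=\Ow\cap M$. We begin with a known description of
$\Opsi$ (cf.\ \cite[Lemma~2.1]{KSZ}), whose proof is included below.

\begin{lemma}\label{lem:top}
The map $\nu\mapsto(\nu,\nu(\psi_1),\nu(\psi_2),\dots)$ is a topological
embedding of $(\Mpsi,\Opsi)$ into $(\cM_1,\Ow)\times\R^\N$. In particular,
$\Opsi$ is metrizable.
\end{lemma}

\begin{definition}\label{def:ui}
We call $M\subseteq\cM_1$ \emph{uniformly $(\psi_k)$-integrating} if
\[
  \lim_{a\to\infty}\,\sup_{\nu\in M}\nu\big(\psi_k\one_{\{\psi_k\ge a\}}\big)=0
  \qquad\text{for each }k\in\N .
\]
We call it \emph{locally uniformly $(\psi_k)$-integrating} if, given $\mu\in M$,
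$k\in\N$ and $\eps>0$, one can find $a>0$ and $U\in\Ow$ with $\mu\in U$ and
$\nu(\psi_k\one_{\{\psi_k\ge a\}})\le\eps$ for all $\nu\in U\cap M$.
\end{definition}

The next result is \cite[Theorem~2.3]{KSZ}. For a single gauge function,
(a)$\Leftrightarrow$(b) is due to Z\"ahle \cite[Lemma~3.4]{Z16}. In (e) we spell
out that the limit lies in $M$, which is implicit in \cite{KSZ}.

\begin{theorem}\label{thm:wsets}
For $M\subseteq\Mpsi$, each of the following statements implies the others.
\begin{itemize}
\item[\textup{(a)}] $M$ is a w-set.
\item[\textup{(b)}] $M$ is locally uniformly $(\psi_k)$-integrating.
\item[\textup{(c)}] All weakly compact sets $K\subseteq M$ are uniformly
  $(\psi_k)$-integrating.
\item[\textup{(d)}] If $\mu_0,\mu_1,\ldots\in M$ and $\mu_j\to\mu_0$ weakly, then
  $\{\mu_j:j\in\N\}$ is uniformly $(\psi_k)$-integrating.
\item[\textup{(e)}] If $\mu_0,\mu_1,\ldots\in M$ and $\mu_j\to\mu_0$ weakly, then
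  $\mu_j(\psi_k)\to\mu_0(\psi_k)$ for each $k\in\N$.
\end{itemize}
\end{theorem}

We now come to the Hampel-type theorem \cite[Theorem~2.6]{KSZ}. From here on
$\cM\subseteq\Mpsi$, and continuity of $T$ always refers to $\Opsi\cap\cM$.

\begin{theorem}\label{thm:hampel}
In the setting of Section~\ref{sec:intro}, the following is true.
\begin{itemize}
\item[\textup{(i)}] If $T$ is continuous, then $(\widehat T_n)$ is robust on every
  w-set $M\subseteq\cM$.

  More generally, let $M\subseteq\cM$ be a w-set and let $T$ be continuous at some
  $\mu\in M$. Then $(\widehat T_n)$ is asymptotically $M$-robust at $\mu$. It is
  $M$-robust at $\mu$ if and only if
  \begin{equation}\label{eq:F}
    Q_n|_M\text{ is $(\Ow\cap M,\pi)$-continuous at $\mu$ for each fixed }n\in\N,
  \end{equation}
  and \eqref{eq:F} holds whenever each $\widehat T_n$ is continuous at
  $\mu^{\otimes n}$-almost every point of $E^n$.
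\item[\textup{(ii)}] Suppose that $(\widehat T_n)$ is weakly consistent, that is,
  $\widehat T_n\to T(\nu)$ in $\pr^\nu$-probability for all $\nu\in\cM$. If it is
  also robust on every w-set $M\subseteq\cM$, then $T$ is continuous.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:reading}
The first sentence of \cite[Theorem~2.6(i)]{KSZ} assumes continuity of $T$ at the
points of $M$ ``for any w-set $M$'' and concludes robustness on $M$. If the
hypothesis is imposed on all w-sets, then it says that $T$ is continuous, since
singletons are w-sets. The assertion is then the first one in
Theorem~\ref{thm:hampel}(i).

The discussion after the theorem in \cite{KSZ} suggests that a single fixed w-set
is also meant to be allowed. In that form the assertion is false, as
Example~\ref{ex:counter} shows. Indeed, the proof in \cite[Section~5.3.1]{KSZ}
uses continuity of $T$ at the empirical measures when it verifies its
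condition~(c), and these need not belong to $M$. By
Theorem~\ref{thm:hampel}(i), the assertion for a single w-set does hold for
asymptotic robustness, and \eqref{eq:F} is exactly what is missing for
robustness. A separate continuity hypothesis on $\widehat T_n$ appears already in
\cite{Hampel}; see also \cite[Theorem~2.5]{Z16}.\fin
\end{remark}

\section{Examples of functionals with points of discontinuity}
\label{sec:examples}

In both examples $E=\Sigma=\R$, $\cM=\cM_1$, and $\psi_k\equiv1$. Thus
$\Opsi=\Ow$, and all subsets of $\cM_1$ are w-sets.

\begin{example}\label{ex:counter}
Let $T(\delta_0):=1$ and $T(\nu):=0$ for $\nu\ne\delta_0$. Put
$\mu_t:=\frac12(\delta_t+\delta_1)$ and $M:=\{\mu_t:0\le t\le1\}$. Since $T$
vanishes on the open set $\cM_1\setminus\{\delta_0\}\supseteq M$, it is continuous
at each point of $M$. The estimator $\widehat T_n$ is the indicator of
$\{x_1=\dots=x_n=0\}$, so
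\[
  Q_n(\mu_0)=(1-2^{-n})\delta_0+2^{-n}\delta_1
  \qquad\text{and}\qquad Q_n(\mu_t)=\delta_0\quad\text{for }t>0 .
\]
Hence $\pi(Q_n(\mu_0),Q_n(\mu_t))=2^{-n}$ for all $t>0$, although $\mu_t\to\mu_0$
weakly as $t\downarrow0$. Therefore $(\widehat T_n)$ is not $M$-robust at
$\mu_0$.\fin
\end{example}

\begin{example}\label{ex:quantile}
The application that motivates the pointwise formulation in \cite{KSZ} remains
valid. Let $T$ be the lower $\alpha$-quantile for some $\alpha\in(0,1)$, and let
$M$ consist of the laws whose $\alpha$-quantile is unique. It is well known that
$T$ is weakly continuous at each point of $M$ \cite[Lemma~21.2]{vdV}. Moreover,
$\widehat T_n$ is the $\lceil n\alpha\rceil$-th order statistic, which is
continuous on $\R^n$. Theorem~\ref{thm:hampel}(i) thus gives robustness on
$M$.\fin
\end{example}

\section{Proofs of results from Section~\ref{sec:results}}\label{sec:proofs}

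We use three textbook facts about Borel probability measures on complete separable
metric spaces; see \cite[Theorems~6.8, 2.8 and 2.7]{Billingsley}.
\begin{itemize}
\item[(W1)] The Prohorov metric induces the weak topology.
\item[(W2)] If $P_j\to P$ weakly, then $P_j^{\otimes n}\to P^{\otimes n}$ weakly
  for each $n\in\N$.
\item[(W3)] If $P_j\to P$ weakly and the Borel map $\varphi$ is continuous at
  $P$-almost every point, then $P_j\circ\varphi^{-1}\to P\circ\varphi^{-1}$ weakly.
\end{itemize}
For $f\in\cC$, $a>0$ and $\nu\in\Mpsi$ we set
\[
  R_a(\nu,f):=\nu\big((|f|-a)^+\big).
\]
This is $\Opsi$-continuous in $\nu$, because $(|f|-a)^+\in\cC$. It tends to $0$ as
$a\to\infty$, by dominated convergence.

\subsection{Proof of Lemma~\ref{lem:top}}

Let $\cO$ be the topology on $\Mpsi$ induced by the injective map in the lemma. As
$\cC$ contains the $\psi_k$ and all bounded continuous functions, we have
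$\cO\subseteq\Opsi$. For the reverse inclusion we imitate the usual derivation of
dominated convergence from Fatou's lemma. If $g\ge0$ is continuous, then
$\nu(g)=\sup_{a>0}\nu(g\wedge a)$ is weakly lower semicontinuous in $\nu$. So if
$f$ is continuous and $|f|\le c(1+\psi_k)$, then
\[
  \pm\nu(f)=\nu\big(c(1+\psi_k)\pm f\big)-c-c\,\nu(\psi_k)
\]
is $\cO$-lower semicontinuous for both signs. Thus $\nu\mapsto\nu(f)$ is
$\cO$-continuous, and $\cO=\Opsi$. Metrizability follows from (W1).\qed

\subsection{Proof of Theorem~\ref{thm:wsets}}

(a)$\Rightarrow$(b): Given $\mu$, $k$ and $\eps$, choose $a$ with
$R_a(\mu,\psi_k)<\eps/2$. By (a), the set $\{\nu\in M:R_a(\nu,\psi_k)<\eps/2\}$
equals $U\cap M$ for some $U\in\Ow$. It contains $\mu$, and each of its elements
$\nu$ satisfies $\nu(\psi_k\one_{\{\psi_k\ge2a\}})\le2R_a(\nu,\psi_k)<\eps$.

(b)$\Rightarrow$(c): Given $k$ and $\eps$, cover $K$ by finitely many of the sets
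$U$ from Definition~\ref{def:ui} and take the largest of the corresponding
levels $a$.

(c)$\Rightarrow$(d): The set $\{\mu_0,\mu_1,\dots\}\subseteq M$ is weakly compact.

(d)$\Rightarrow$(e): Since $\psi_k=(\psi_k\wedge a)+(\psi_k-a)^+$ and
$\mu_j(\psi_k\wedge a)\to\mu_0(\psi_k\wedge a)$, we have
\[
  \limsup_{j\to\infty}|\mu_j(\psi_k)-\mu_0(\psi_k)|
  \le\sup_{j\in\N}\mu_j\big(\psi_k\one_{\{\psi_k\ge a\}}\big)+R_a(\mu_0,\psi_k).
\]
The right-hand side tends to $0$ as $a\to\infty$.

(e)$\Rightarrow$(a): By (e) and Lemma~\ref{lem:top}, the identity map from
$(M,\Ow\cap M)$ to $(M,\Opsi\cap M)$ is sequentially continuous. It is continuous
because $\Ow$ is metrizable, and its inverse is always continuous.\qed

\subsection{Proof of Theorem~\ref{thm:hampel}}

\subsubsection{Proof of part (i)}

For $f\in\cC$, $a>0$, $\nu\in\cM$ and $n\in\N$ we have
\begin{equation}\label{eq:mean}
  \ex^\nu\big|\widehat m_n(f)-\nu(f)\big|\ \le\ \frac{a}{\sqrt n}+2R_a(\nu,f).
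\end{equation}
Indeed, let $g:=(-a)\vee(f\wedge a)$. The sample mean $\widehat m_n(g)$ has
expectation $\nu(g)$ and variance at most $a^2/n$, so $g$ contributes at most
$a/\sqrt n$. The remainder $f-g$ contributes at most $2\nu(|f-g|)=2R_a(\nu,f)$.

\medskip\noindent\emph{Large sample sizes.}
Let $T$ be continuous at $\mu\in M$, let $\eps>0$, and let $B$ be the open ball of
radius $\eps/2$ around $T(\mu)$. Then $T^{-1}(B)$ contains a basic neighborhood of
$\mu$. As $\cC$ is closed under multiplication by constants, we may write this
neighborhood as
\[
  \big\{m\in\cM:\ |m(f_i)-\mu(f_i)|<1\text{ for }i=1,\dots,r\big\}
\]
with $f_1,\dots,f_r\in\cC$. This proves \eqref{eq:key}. Putting $m=\widehat m_n$
there and using \eqref{eq:mean}, we get for all $\nu\in\cM$, $n\in\N$ and $a>0$
\[
  \pr^\nu\big[\widehat T_n\notin B\big]\le\frac{ra}{\sqrt n}+h_a(\nu),
  \qquad
  h_a(\nu):=\sum_{i=1}^r\Big(|\nu(f_i)-\mu(f_i)|+2R_a(\nu,f_i)\Big).
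\]
Fix $a$ so large that $h_a(\mu)<\eps/2$. Since $h_a$ is $\Opsi$-continuous and $M$
is a w-set, $U:=\{\nu\in M:h_a(\nu)<\eps/2\}$ belongs to $\Ow\cap M$, and it
contains $\mu$. For $\nu\in U$ and $n\ge n_0:=\lceil(2ra/\eps)^2\rceil$, both
$Q_n(\mu)$ and $Q_n(\nu)$ give mass at least $1-\eps$ to $B$. A Borel set
$A\subseteq\Sigma$ that misses $B$ therefore has $Q_n(\mu)[A]\le\eps$. One that
meets $B$ has $A^\eps\supseteq B$, and so $Q_n(\nu)[A^\eps]\ge1-\eps$. In either
case $Q_n(\mu)[A]\le Q_n(\nu)[A^\eps]+\eps$. Hence $\pi(Q_n(\mu),Q_n(\nu))\le\eps$,
which is asymptotic $M$-robustness at $\mu$.

\medskip\noindent\emph{Small sample sizes.}
Condition \eqref{eq:F} is clearly necessary for $M$-robustness at $\mu$. It is
also sufficient, since it allows us to shrink $U$ once for each of the finitely
many $n<n_0$. If each $\widehat T_n$ is continuous $\mu^{\otimes n}$-almost
everywhere and $\mu_j\to\mu$ weakly in $M$, then $Q_n(\mu_j)\to Q_n(\mu)$ weakly
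by (W2) and (W3). By (W1), this gives \eqref{eq:F}.

Finally, $\widehat m_n:E^n\to\cM$ is continuous for $\Opsi\cap\cM$, because
$\frac1n\sum_{i=1}^nf(x_i)$ is continuous on $E^n$ for each $f\in\cC$. So if $T$
is continuous, then so is each $\widehat T_n=T\circ\widehat m_n$, and
$(\widehat T_n)$ is $M$-robust at every point of every w-set $M\subseteq\cM$.\qed

\subsubsection{Proof of part (ii)}

By Lemma~\ref{lem:top} it suffices to consider a sequence $\mu_j\to\mu$ in
$(\cM,\Opsi\cap\cM)$. The set $M:=\{\mu,\mu_1,\mu_2,\dots\}$ is $\Opsi$-compact.
It is a w-set, because a continuous bijection from a compact space onto a
Hausdorff space is a homeomorphism. Weak consistency gives
$\pi(Q_n(\nu),\delta_{T(\nu)})\to0$ for each $\nu\in\cM$. Therefore
\begin{align*}
  d_\Sigma\big(T(\mu),T(\mu_j)\big)\wedge1
  &=\pi\big(\delta_{T(\mu)},\delta_{T(\mu_j)}\big)\\
  &=\lim_{n\to\infty}\pi\big(Q_n(\mu),Q_n(\mu_j)\big)
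  \le\sup_{n\in\N}\pi\big(Q_n(\mu),Q_n(\mu_j)\big).
\end{align*}
The last expression tends to $0$ as $j\to\infty$, by $M$-robustness at $\mu$.
Hence $T(\mu_j)\to T(\mu)$.\qed

\end{document}
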